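# How Many Jacobians Certify Strong Regularity? Lower Bounds for Monotone Symmetric Cone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong, Tunçel and Xiu proved that two prescribed generalized Jacobians decide strong regularity at a Karush-Kuhn-Tucker (KKT) point of a linear symmetric cone program. We determine what becomes of this test when a monotone linear term is added to the KKT system. Suppose that the subalgebra on which strict complementarity fails is simple of rank $r$. Then a test fixed independently of the data needs exactly $2\lfloor r/2\rfloor+2$ automorphism orbits of Jacobians, and it must contain two specific Jacobians for every Jordan frame. The lower bounds hold even if the skew part of the added term has rank at most two. In general, a finite test exists if and only if the cone of that subalgebra is polyhedral.

When the rank of the skew part is unrestricted, deciding strong regularity is coNP-complete over orthants and $\forall\mathbb R$-complete over the powers of every other irreducible symmetric cone. When that rank is fixed, the problem is solvable in polynomial time.

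**Keywords:** Symmetric cone, monotone complementarity problem, strong regularity, generalized Jacobian, existential theory of the reals.

**AMS Subject Classification:** 90C33, 90C31, 90C22, 90C60, 17C20

**Abbreviated Title:** Lower Bounds for Jacobian Tests

## 1 Introduction

Let $K$ be the symmetric cone of a Euclidean Jordan algebra $\mathcal V$. We study the *monotone symmetric cone problem*

$$
Mx+c-\mathcal A^*y-s=0,\qquad \mathcal Ax=b,\qquad x\in K,\ s\in K,\ \langle x,s\rangle=0, \tag{1}
$$

where $\mathcal A:\mathcal V\to\mathbb R^m$ ($m\ge0$) and $M:\mathcal V\to\mathcal V$ are linear, and $\langle x,Mx\rangle\ge0$ for all $x$. Put $N:=(M-M^*)/2$ and call $k:=\operatorname{rank}N$ the *skew rank*. For $M=0$, (1) is the KKT system of linear symmetric cone programming. For $k=0$, it is that of a convex quadratic program. The next possible value of $k$ is two.

The solutions of (1), called *KKT points*, are the zeros of

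$$
H(x,y,s):=\begin{pmatrix}Mx+c-\mathcal A^*y-s\\ \mathcal Ax-b\\ x-\Pi_K(x-s)\end{pmatrix}, \tag{2}
$$

where $\Pi_K$ is the metric projection. A KKT point $(\bar x,\bar y,\bar s)$ is *strongly regular* if $H$ has a Lipschitz local inverse there. The equation $H(x,y,s)=(\eta_1,\eta_2,\eta_3)$ says that $(x-\eta_3,y,s-\eta_3)$ solves (1) with $(b,c)$ shifted linearly in $\eta$. So this is Robinson's notion [1]: the KKT point is locally a single-valued Lipschitz function of $(b,c)$.

For $M=0$, Kong, Tunçel and Xiu [2, Theorem 3.9] showed that strong regularity is equivalent to nonsingularity of Clarke's generalized Jacobian $\partial H$, to nonsingularity of the B-subdifferential $\partial_BH$, and to primal and dual nondegeneracy. They also showed that it suffices to examine two elements $W^0,W^{\mathcal I}$ of $\partial_BH$, whose choice depends only on $\bar x-\bar s$. This extended the semidefinite result of Chan and Sun [3]; see also Wang [4]. Related equivalences are known for nonlinear semidefinite and composite optimization [5, 6, 7].

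For monotone mappings, Gfrerer and Outrata [8] characterize strong regularity through all limiting derivatives. For linear complementarity problems over symmetric cones, Gowda, Sznajder and Tao [9] show that a single-valued Lipschitz solution map forces positive principal minors. Over the orthant, strong regularity is a P-matrix condition [1], which is coNP-complete for general matrices [10]. These results do not say how many Jacobians must be examined in the monotone case, or how hard that case is.

We answer both questions. Let $J_{\beta\beta}$ be the subalgebra annihilated by both $\bar x$ and $\bar s$, and let $r_1,\dots,r_h$ be the ranks of its simple ideals.

* A family of Jacobians chosen from $\bar x-\bar s$ alone that decides strong regularity must meet $\prod_l(2\lfloor r_l/2\rfloor+2)$ orbits of the product of the automorphism groups of these ideals, and this many orbits suffice. It must also contain $2^h$ specific Jacobians for every Jordan frame. Both lower bounds hold already for $k\le2$ (Theorem 3.4).
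* For unrestricted $k$, deciding strong regularity is $\forall\mathbb R$-complete over semidefinite cones, and over the powers of any fixed irreducible cone of rank at least two. If all simple factors of $\mathcal V$ have rank at most $\rho$, it can be decided in time $(\rho+1)^{O(k)}$ times a polynomial. Under the exponential time hypothesis, $O(k)$ cannot be replaced by $o(k)$ (Theorem 3.6).

The proofs use those partial traces of the triangular operator of [2] that consist of entire rows. Their convex hull is Clarke's Jacobian of $\Pi_K$ at the origin; for real symmetric matrices such a description is due to Malick and Sendov [11]. From this we derive a nilpotency condition that replaces nondegeneracy. The link to nilpotency is in the spirit of the real Hilbert-Mumford criterion [12], but we prove it directly.

Section 2 develops the algebraic tools. Section 3 proves the nilpotency criterion and the two main theorems.

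## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

In this section $J$ is a Euclidean Jordan algebra of rank $r$ with identity $e$. All algebras carry the trace inner product. The following standard facts can be found in [13, 14].

We write $\mathcal L(x)$ for multiplication by $x$ and $\mathcal Q(x)$ for the quadratic representation. For an idempotent $d$, let $J(d,\lambda)$ be the $\lambda$-eigenspace of $\mathcal L(d)$, $\lambda\in\{0,\frac12,1\}$. Then $\mathcal Q(d)$ is the orthogonal projector onto $J(d,1)$. Orthogonal elements of the cone have Jordan product zero.

A *frame* is an ordered Jordan frame $\mathbf q=(q_1,\dots,q_r)$. It determines Peirce spaces $J_{ij}$, projectors $P_{ij}$ and components $x_{ij}:=P_{ij}x$. The operator $\mathcal Q(\sum a_iq_i)$ acts on $J_{ij}$ as multiplication by $a_ia_j$. For $f\in J_{ij}$ with $i\ne j$, we have $f^2=\frac12\|f\|^2(q_i+q_j)$. If $J$ is simple, then all $J_{ij}$ are nonzero and $\operatorname{Aut}(J)$ acts transitively on frames.

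Define the *box operator*

$$
x\,\square\,s:=\mathcal L(x\circ s)+\mathcal L(x)\mathcal L(s)-\mathcal L(s)\mathcal L(x).
$$

Its adjoint is $s\,\square\,x$, and $(x\,\square\,s)y=\mathcal Q(x,y)s$, where $\mathcal Q(\cdot,\cdot)$ is the symmetric bilinear map with $\mathcal Q(x,x)=\mathcal Q(x)$. The fundamental formula reads

$$
\mathcal Q(\mathcal Q(a)x,\mathcal Q(a)y)=\mathcal Q(a)\mathcal Q(x,y)\mathcal Q(a). \tag{3}
$$

For fixed $s$, the product $(x,y)\mapsto\mathcal Q(x,y)s$ defines a Jordan algebra, the *mutation*, with quadratic representation $x\mapsto\mathcal Q(x)\mathcal Q(s)$ [14]. Its power associativity gives

$$
(x\,\square\,s)^{2j}x=(\mathcal Q(x)\mathcal Q(s))^jx,\qquad j\ge0. \tag{4}
$$

We also use a consequence of the Cauchy interlacing theorem [15]: if $J$ is simple and $d$ is an idempotent, then

$$
\mathcal Q(d)x=0\ \Longrightarrow\ x\text{ has at most } r-\operatorname{rank}d\text{ positive eigenvalues}. \tag{5}
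$$

**Lemma 2.1** *Let $q$ and $d$ be orthogonal idempotents of ranks one and two, and let $f\in J(q,\frac12)\cap J(d,\frac12)$. Then $d=p+p'$ for orthogonal primitive idempotents $p,p'$ with $p\circ f=0$.*

**Proof.** We have $f^2\in J(q,1)\oplus J(d,1)$, and its component in $J(d,1)$ is $a:=f^2-q\circ f^2=\mathcal Q(f)q$. By (3), the operator $\mathcal Q(a)$ has rank at most one. Hence $a$ has at most one nonzero eigenvalue. Choose a spectral frame $(p,p')$ of $a$ in $J(d,1)$ with $\langle p,a\rangle=0$. Then $\langle f,\mathcal L(p)f\rangle=\langle p,f^2\rangle=0$. Since $\mathcal L(p)\succeq0$, we get $p\circ f=0$. ∎

### 2.2 Generalized Jacobian

For a frame $\mathbf q$ and a word $\varepsilon\in\{0,1\}^r$, define the *row projector*

$$
E(\mathbf q,\varepsilon):=\sum_{i\le j}\varepsilon_iP_{ij}.
$$

It is the sum of the rows of the triangular array $(P_{ij})_{i\le j}$ selected by $\varepsilon$. Let $\Pi$ be the projection onto the cone of $J$, and put $\mathcal D(J):=\partial\Pi(0)$.

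**Proposition 2.2** *Every row projector belongs to $\partial_B\Pi(0)$, and $\mathcal D(J)$ is the convex hull of the row projectors.*

**Proof.** By [2, Theorem 2.5], $\Pi$ is differentiable at $z=\sum\lambda_iq_i$ exactly when all $\lambda_i\neq0$, and then

$$
\nabla\Pi(z)=\sum_{i\le j}\theta_{ij}P_{ij},\qquad \theta_{ij}=\frac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|}.
$$

Taking $\lambda_i=(2\varepsilon_i-1)t^i$ and letting $t\downarrow0$ gives $\theta_{ij}\to\varepsilon_i$ for $i\le j$. This proves the first claim.

For any invertible $z$, we have $\nabla\Pi(z)=\int_0^1\sum_{i\le j,\ \theta_{ij}>t}P_{ij}\,dt$. Put $\mu_i:=(\lambda_i)_+-t|\lambda_i|$. Then $\mu_i+\mu_j$ has the sign of $\theta_{ij}-t$, which is nonzero except for finitely many $t$. If the frame is reordered so that $|\mu_i|$ is nonincreasing, this sign is that of $\mu_i$ whenever $i\le j$. The integrand is therefore a row projector. The row projectors form a compact set, so their convex hull contains all limits of Jacobians. ∎

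Say that an operator $T$ *separates* the pair $(x,s)$ if $Tx=x$ and $Ts=0$. Considering $\langle x,Tx\rangle$ and $\langle s,Ts\rangle$ gives the following observation.

**(C)** If a convex combination of orthogonal projectors with positive weights separates $(x,s)$, then so does each of these projectors.

Let $J=J^1\oplus\dots\oplus J^h$ be the decomposition into simple ideals. Each primitive idempotent lies in one ideal, and $P_{ij}=0$ if $q_i,q_j$ lie in different ideals. So the row projectors of $J$ are exactly the direct sums of row projectors of the $J^l$.

### 2.3 Nilpotent pairs

Call $(x,s)$ a *nilpotent pair* if $x\,\square\,s$ is nilpotent. For real symmetric matrices, $(X\,\square\,S)Y=\frac12(XSY+YSX)$ and $(X\,\square\,S)^jX=(XS)^jX$. In that case the condition says that the matrix $XS$ is nilpotent.

Separation by a row projector can be checked one row at a time. Let $x',s'$ be the projections of $x,s$ onto $J(q_1,0)$. The definition gives the following rule.

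**(R)** $E(\mathbf q,\varepsilon)$ separates $(x,s)$ if and only if both of these hold:

* $q_1\circ x=0$ if $\varepsilon_1=0$, and $q_1\circ s=0$ if $\varepsilon_1=1$;
* $E((q_2,\dots,q_r),\varepsilon_2\cdots\varepsilon_r)$ separates $(x',s')$ in $J(q_1,0)$.

**Proposition 2.3**

*(i) A pair is nilpotent if and only if some row projector separates it. In that case $(x\,\square\,s)^{2\rho+1}=0$, where $\rho$ is the largest rank of a simple ideal of $J$.*

*(ii) Let $d$ be an idempotent with $d\circ x=0$ or $d\circ s=0$. Then $(x,s)$ is nilpotent if and only if its projection onto $J(d,0)$ is nilpotent in that algebra.*

**Proof.** Suppose $E(\mathbf q,\varepsilon)$ separates $(x,s)$. Working in each ideal separately, we may assume that $J$ is simple. Put $\lambda_i:=(2\varepsilon_i-1)(r+1-i)$ and $g:=\mathcal Q(\sum t^{\lambda_i}q_i)$ for $0<t<1$. For $i\le j$, the integer $\lambda_i+\lambda_j$ is positive if $\varepsilon_i=1$ and negative otherwise. Thus $gx=O(t)$ and $g^{-1}s=O(t)$. By (3),

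$$
g(x\,\square\,s)g^{-1}=(gx)\,\square\,(g^{-1}s)=O(t^2).
$$

Since $\|g^{\pm1}\|\le t^{-2r}$, the fixed operator $(x\,\square\,s)^{2r+1}$ is $O(t^2)$ as $t\downarrow0$, so it is zero.

Next let $(x,s)$ be nilpotent and $d\circ x=0$. Put $s':=\mathcal Q(e-d)s$. For $y\in J(d,0)$, (3) with $a=e-d$ gives $(x\,\square\,s)y=(x\,\square\,s')y$. So $(x,s')$ is nilpotent in $J(d,0)$. The case $d\circ s=0$ follows by taking adjoints. This proves "only if" in (ii).

By (4), the members of a nilpotent pair cannot both be invertible when $r\geq1$. Hence one of them is annihilated by a primitive idempotent $q_1$. The projected pair in $J(q_1,0)$ is nilpotent, so induction on $r$ and (R) yield a separating row projector. This proves (i).

Finally, "if" in (ii) follows from (i) and (R), by placing a frame of $J(d,1)$ first. ∎

Few of the $2^r$ words are needed. Using exponents for repetition, define

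$$
\Omega_r:=\{\,0^{r-2j}(10)^j,\ \ 1^{r-2j}(01)^j\ :\ 0\le j\le\lfloor r/2\rfloor\,\}.
$$

Words of the first kind end in 0 and those of the second kind end in 1. Hence $|\Omega_r|=2\lfloor r/2\rfloor+2$ for $r\ge1$.

**Proposition 2.4** *Every nilpotent pair is separated by some $E(\mathbf q,\varepsilon)$ with $\varepsilon\in\Omega_r$.*

**Proof.** Fix the pair, and call a word *admissible* if it gives a separating row projector for some frame. We claim that these replacements of three consecutive letters preserve admissibility:

$$
001\to010,\qquad 011\to101,\qquad 110\to101,\qquad 100\to010. \tag{6}
$$

Exchanging $x$ and $s$ exchanges the two letters, so it is enough to treat the first two rules. By (R), we may assume that the three letters start the word. We will change only $q_1,q_2,q_3$ and preserve their sum, so later rows are unaffected.

*Case 001.* Put $d:=q_1+q_2$ and $f:=s_{13}+s_{23}$. Then $x\in J(d,0)$ and $q_3\circ s=f/2$. Apply Lemma 2.1 to $q_3,d,f$. Both $p$ and $p'$ annihilate $x$, and the Peirce component of $s$ between $q_3$ and $p$ vanishes. So the word $010$ works with $(p',q_3,p)$.

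*Case 011.* Put $d:=q_2+q_3$ and $f:=s_{12}+s_{13}$. Then $q_1\circ x=0$ and $s-f\in J(d,0)$. Apply Lemma 2.1 to $q_1,d,f$. We get $p\circ s=0$, and the only possible component of $s$ involving $p'$ is the one between $p'$ and $q_1$. So the word $101$ works with $(p,q_1,p')$.

It remains to show that (6) transforms every word into one in $\Omega_r$. We use induction on $r$, the case $r=1$ being trivial. By symmetry, assume that the first letter is 0, and transform the other letters into a word of $\Omega_{r-1}$. If that word is $0^a(10)^j$, we are done. Otherwise the whole word is $0\,1^a(01)^j$.

If $a=0$, the first rule moves the initial 0 past each block $01$, giving $(01)^j0=0(10)^j$. If $a\ge1$, the second rule moves the initial block $01$ past $a-1$ ones, giving $1^{a-1}(01)^{j+1}$. Both results lie in $\Omega_r$. ∎

The next proposition supplies the pairs used in the lower bounds. A word is *alternating* if consecutive letters always differ. There are two such words of each positive length.

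**Proposition 2.5** *Let $J$ be simple.*

*(i) For every frame $\mathbf q$ and alternating word $\varepsilon$, there is a nonzero pair that is separated by $E(\mathbf p,\delta)$ if and only if $(\mathbf p,\delta)=(\mathbf q,\varepsilon)$.*

*(ii) There are $2\lfloor r/2\rfloor+2$ nonzero nilpotent pairs, no two of which are separated by row projectors with the same word, even if different frames are allowed.*

**Proof.** Fix $\mathbf q$. For $i<r$, choose $f_i\in J_{i,i+1}$ with $f_i^2=q_i+q_{i+1}$, and put $f_r:=q_r$.

(i) Let $x:=\sum_{\varepsilon_i=1}f_i$ and $s:=\sum_{\varepsilon_i=0}f_i$. Then $E(\mathbf q,\varepsilon)$ separates $(x,s)$. By symmetry assume $\varepsilon_1=0$. Since $f_i\circ f_j=0$ for $|i-j|\ge2$, we have

$$
s^2=e,\qquad x^2=e-q_1.
$$

Suppose $E(\mathbf p,\delta)$ separates the pair. No primitive idempotent annihilates $s$, so (R) gives $\delta_1=0$ and $p_1\circ x=0$. Hence $\langle p_1,e-q_1\rangle=0$, which forces $p_1=q_1$. Projection onto $J(q_1,0)$ deletes $f_1$ and leaves the pair built from $(q_2,\dots,q_r)$ and $\varepsilon_2\cdots\varepsilon_r$. Induction completes the proof.

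(ii) For $0\le j\le\lfloor r/2\rfloor$, let

$$
x_j:=\sum_{i=1}^jq_{2i},\qquad s_j:=\sum_{i=1}^jf_{2i-1}+\sum_{i>2j}q_i .
$$

The projector $E(\mathbf q,(01)^j0^{r-2j})$ separates this pair. The element $x_j$ has $j$ positive eigenvalues, and $s_j$ is invertible with $r-j$ positive eigenvalues.

Suppose $E(\mathbf p,\delta)$ separates $(x_j,s_j)$. Then $\delta_1=0$. With $d:=\sum\delta_ip_i$, we also have $\mathcal Q(d)s_j=0$ and $\mathcal Q(e-d)x_j=0$. Applying (5) twice gives $\operatorname{rank}d=j$. So $\delta$ begins with 0 and has exactly $j$ ones. Likewise, a word for the reversed pair $(s_j,x_j)$ begins with 1 and has exactly $j$ zeros. These requirements are mutually exclusive. ∎

## 3 The Main Results

Fix a KKT point, and let $z:=\bar x-\bar s=\sum\lambda_iq_i$. As in [2], let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues, and group the Peirce spaces as

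$$
\mathcal V=J_{\alpha\alpha}\oplus J_{\alpha\beta}\oplus J_{\alpha\gamma}\oplus J_{\beta\beta}\oplus J_{\beta\gamma}\oplus J_{\gamma\gamma}.
$$

Operators on $J_{\beta\beta}$ are extended by zero. By [2, Proposition 2.6],

$$
\partial\Pi_K(z)=V^0+\mathcal D(J_{\beta\beta}),\qquad V^0:=P_{\alpha\alpha}+P_{\alpha\beta}+\sum_{i\in\alpha,\,j\in\gamma}\frac{\lambda_i}{\lambda_i-\lambda_j}P_{ij},
$$

and the same splitting holds for B-subdifferentials. Thus the elements of $\partial H(\bar x,\bar y,\bar s)$ are

$$
W(T):=\begin{pmatrix}M&-\mathcal A^*&-\mathcal I\\ \mathcal A&0&0\\ \mathcal I-V&0&V\end{pmatrix},\qquad V=V^0+T,\quad T\in\mathcal D(J_{\beta\beta}).
$$

The two elements used in [2] are $W^0=W(0)$ and $W^{\mathcal I}=W(P_{\beta\beta})$. Define the subspace

$$
Z:=\{(u,v,w):\ \mathcal Au=0,\ (M+M^*)u=0,\ w=Nu-\mathcal A^*v,\ \bar s\circ u=0,\ \bar x\circ w=0\}.
$$

The last two equations say that $u\in J_{\alpha\alpha}\oplus J_{\alpha\beta}\oplus J_{\beta\beta}$ and $w\in J_{\beta\beta}\oplus J_{\beta\gamma}\oplus J_{\gamma\gamma}$.

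**Lemma 3.1** *For every $T\in\mathcal D(J_{\beta\beta})$,*

$$
\ker W(T)=\{(u,v,w)\in Z:\ T\text{ separates }(u_{\beta\beta},w_{\beta\beta})\}.
$$

*If $W^0$ and $W^{\mathcal I}$ are nonsingular, then $\dim Z\le k$.*

**Proof.** Let $(u,v,w)$ be in the kernel. The first two block rows give $\langle u,w\rangle=\langle u,Mu\rangle\ge0$. With $a:=u-w$, the third gives $u=Va$ and $w=(V-\mathcal I)a$. As $V$ is self-adjoint and $0\preceq V\preceq\mathcal I$,

$$
\langle u,w\rangle=-\langle a,V(\mathcal I-V)a\rangle\le0.
$$

Hence $(M+M^*)u=0$ and $V(\mathcal I-V)a=0$. The latter equation gives $Vu=u$ and $Vw=0$. The weights of $V^0$ on $J_{\alpha\gamma}$ lie strictly between 0 and 1, so $(u,v,w)$ belongs to the stated set. The reverse inclusion follows by substitution.

For the last claim, let $(u,v,w)\in Z$ with $Nu=0$. Then $(u,0,0)\in\ker W^{\mathcal I}$, so $u=0$. Now $(0,v,w)\in\ker W^0$, so $v=0$ and $w=0$. Thus $(u,v,w)\mapsto Nu$ is injective on $Z$. ∎

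Let $J^1,\dots,J^h$ be the simple ideals of $J_{\beta\beta}$, with ranks $r_1,\dots,r_h$. Call $\bigoplus_lE(\mathbf q^l,\varepsilon^l)$ *standard* if $\varepsilon^l\in\Omega_{r_l}$ for every $l$, and *alternating* if every $\varepsilon^l$ is alternating.

**Proposition 3.2** *At a KKT point of (1), the following are equivalent:*

*(a) $\partial H$ contains no singular operator.*

*(b) $\partial_BH$ contains no singular operator.*

*(c) $W(E)$ is nonsingular for every standard row projector $E$.*

*(d) There is no nonzero $(u,v,w)\in Z$ for which $u\,\square\,w$ is nilpotent.*

*(e) The point is strongly regular.*

**Proof.** Clarke's inverse function theorem [16] gives (a)⇒(e). Under (e), the Jacobians of $H$ at nearby points have uniformly bounded inverses, which gives (b). Proposition 2.2 gives (b)⇒(c).

For $(u,v,w)\in Z$, apply Proposition 2.3(ii) first with $\sum_{i\in\gamma}q_i$ and then with $\sum_{i\in\alpha}q_i$. This shows that $(u,w)$ is nilpotent if and only if $(u_{\beta\beta},w_{\beta\beta})$ is. Now (c)⇒(d) follows from Lemma 3.1 and Proposition 2.4, applied in each ideal.

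Finally, let $(u,v,w)\in\ker W(T)$. By Lemma 3.1, Proposition 2.2 and (C), some row projector separates $(u_{\beta\beta},w_{\beta\beta})$. So $(u,w)$ is nilpotent, and (d)⇒(a). ∎

The equivalence of (b) and (e) is in line with the general theory of [8]; conditions (c) and (d) are the ones we need. If $k=0$, then $Z$ is spanned by vectors $(u,0,0)$ and $(0,v,w)$, so (d) reduces to $Z=\{0\}$. For $M=0$, this is dual and primal nondegeneracy, and we recover the criterion of [2].

For $k>0$, the subspace $Z$ can be prescribed almost freely.

**Lemma 3.3** *Fix $z\in\mathcal V$. Let $X,S:\mathbb R^n\to J_{\beta\beta}$ be linear, with $X$ injective and $\langle Xt,St\rangle=0$ for all $t$. Then there is a problem (1) with $m=0$ and $k\le2n$, having a KKT point with $\bar x-\bar s=z$ at which*

$$
Z=\{(Xt,0,St):t\in\mathbb R^n\}.
$$

*If $\dim J_{\alpha\gamma}\ge\dim J_{\beta\beta}$, the requirement $m=0$ can be replaced by $M=-M^*$.*

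**Proof.** Let $P$ be the orthogonal projector onto $L:=\operatorname{range}X$, and put $B:=SX^{-1}P$. By hypothesis, $PB=PBP$ is skew. Hence

$$
N:=B-B^*-PB
$$

is skew. For $u\in L$ we have $B^*u=-PBu$, so $NXt=St$. The range of $N$ lies in $L+\operatorname{range}S$, so its rank is at most $2n$. For the first claim, take $M:=\mathcal I-P+N$. Then $\ker(M+M^*)=L$, and $Z$ is as stated.

For the second claim, take $M:=N$. Choose a linear map $G:J_{\beta\beta}\to J_{\alpha\gamma}$ with kernel $L$, and a surjective $\mathcal A$ with

$$
\ker\mathcal A=\{a+Ga:a\in J_{\beta\beta}\}\oplus J_{\beta\gamma}\oplus J_{\gamma\gamma}. \tag{7}
$$

Then $\mathcal Au=0$ and $\bar s\circ u=0$ hold exactly when $u\in L$. Also, the range of $\mathcal A^*$ meets $J_{\beta\beta}\oplus J_{\beta\gamma}\oplus J_{\gamma\gamma}$ only in zero, so $v=0$ on $Z$.

In both cases put $\bar x:=\Pi_K(z)$, $\bar s:=\bar x-z$, $\bar y:=0$, $b:=\mathcal A\bar x$ and $c:=\bar s-M\bar x$. ∎

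Call $\mathcal T\subseteq\mathcal D(J_{\beta\beta})$ a *test family at $z$* for a class of problems if it has the following property. For each problem in the class, a KKT point with $\bar x-\bar s=z$ is strongly regular whenever $W(T)$ is nonsingular for all $T\in\mathcal T$. In these terms, [2] shows that $\{0,P_{\beta\beta}\}$ is a test family for $M=0$.

By an *orbit* we mean an orbit of $\prod_l\operatorname{Aut}(J^l)$, acting on $\mathcal D(J_{\beta\beta})$ by conjugation. Since $gE(\mathbf q,\varepsilon)g^{-1}=E(g\mathbf q,\varepsilon)$, the row projectors with a given tuple of words form one orbit.

**Theorem 3.4** *Let $z\in\mathcal V$ have $\beta\ne\emptyset$, and put*

$$
\nu:=\prod_{l=1}^h\left(2\lfloor r_l/2\rfloor+2\right).
$$

*(i) The standard row projectors form a test family at $z$ for all monotone problems, and they constitute exactly $\nu$ orbits.*

*(ii) Every test family at $z$ for the monotone problems with $k\le2$ meets at least $\nu$ orbits.*

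*(iii) Every such family contains all alternating row projectors. These are pairwise distinct: there are $2^h$ for each choice of frames $(\mathbf q^1,\dots,\mathbf q^h)$.*

*In particular, a finite or countable test family for $k\le2$ exists if and only if all $r_l=1$, and then the smallest has $2^{|\beta|}$ elements. If $\dim J_{\alpha\gamma}\ge\dim J_{\beta\beta}$, then (ii) and (iii) hold even for the class in which $M$ itself is skew of rank at most two.*

**Proof.** Let $(x,s)$ be a nonzero nilpotent pair in $J_{\beta\beta}$. We first show that a test family for either restricted class contains an operator separating $(x,s)$.

Since an orthogonal projector separates the pair, $\langle x,s\rangle=0$. If $x\ne0$, apply Lemma 3.3 with $n=1$. If $x=0$, take $M=\mathcal I$ and $\mathcal A=\langle s,\cdot\rangle$. For the skew class with $x=0$, take instead $M=0$ and use (7), with $G$ injective and $a$ restricted to $s^\perp$. Choose $b,c$ and the KKT point as in Lemma 3.3.

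In each case $Z$ is a line spanned by a vector $(x,v,s)$. The KKT point is not strongly regular, by Proposition 3.2. By Lemma 3.1, $W(T)$ is singular exactly when $T$ separates $(x,s)$. This proves the claim.

For (iii), let $E$ be alternating. Take the direct sum of the pairs given by Proposition 2.5(i) in the ideals $J^l$. The only row projector separating this sum is $E$. By Proposition 2.2 and (C), no other element of $\mathcal D(J_{\beta\beta})$ separates it. So $E$ belongs to the family. Distinctness also follows from Proposition 2.5(i).

For (ii), direct sums of the pairs in Proposition 2.5(ii) give $\nu$ nilpotent pairs, no two of which admit the same tuple of words. Consider the orbit of any $T$. Choose a row projector $E$ that occurs with positive weight in a convex decomposition of $T$. If $gTg^{-1}$ separates a pair, then so does $gEg^{-1}$, by (C). So the members of one orbit together separate at most one of the $\nu$ pairs.

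The standard row projectors form a test family by Proposition 3.2. They constitute at most $\nu$ orbits, and hence exactly $\nu$ by (ii). This proves (i).

Finally, a simple algebra of rank at least two has uncountably many frames. If all $r_l=1$, there are $2^{|\beta|}$ row projectors, and each is both standard and alternating. ∎

The condition $\dim J_{\alpha\gamma}\ge\dim J_{\beta\beta}$ holds at every $z$ that comes from a strongly regular *linear* program. Indeed, for $M=0$ the equality $Z=\{0\}$ gives

$$
\dim(J_{\beta\beta}\oplus J_{\beta\gamma}\oplus J_{\gamma\gamma})\le\dim\ker\mathcal A\le\dim(J_{\alpha\gamma}\oplus J_{\beta\gamma}\oplus J_{\gamma\gamma}).
$$

At all such $z$, the lower bounds apply to systems that differ from those of [2] only by a skew term of rank at most two.

**Example 3.5** On $\mathbb S^2$, use the coordinates $(x_1,x_2,x_3)=(X_{11},\sqrt2X_{12},X_{22})$. Let $m=0$, $c=0$ and

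$$
M(x_1,x_2,x_3)=(x_1,\,-x_3,\,x_2+x_3).
$$

At the origin, $Z$ is spanned by the vector with $u=(0,1,0)$ and $w=(0,0,1)$. Up to scaling each member, this is the pair in Proposition 2.5(i) for the word $10$ and the diagonal frame. Hence $W(P_{11}+P_{12})$ is the only singular element of $\partial H(0)$. In particular, $W^0$ and $W^{\mathcal I}$ are nonsingular, but the origin is not strongly regular.

We now turn to arbitrary algorithms. Let REG be the problem of deciding whether a given KKT point of a monotone problem (1) is strongly regular. The algebra is given as a list of simple factors in their standard coordinates (Hermitian matrices or Lorentz algebras). The data and the KKT point are rational, and $\sigma$ denotes the input length.

The class $\forall\mathbb R$ consists of the complements of problems reducible in polynomial time to the existential theory of the reals. It contains coNP. We write ETH for the exponential time hypothesis, and use three known results.

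* Whether a fixed number of integer polynomials of degree at most $D\ge2$ in $n$ variables have a common real zero can be decided in time $D^{O(n)}$ times a polynomial in the bit length [17].
* It is $\exists\mathbb R$-complete to decide whether equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ have a common solution with all variables in $[\frac12,2]$. This is the problem ETR-INV [18].
* Under ETH, 3-SAT has no algorithm subexponential in the number of variables plus clauses [19]. Also, a $\kappa$-clique in a graph with $\mu$ vertices cannot be detected in time $f(\kappa)\mu^{o(\kappa)}$ for any computable $f$ [20].

**Theorem 3.6**

*(i) REG belongs to $\forall\mathbb R$. If every simple factor has rank at most $\rho$, it can be solved in time $(\rho+1)^{O(k)}\sigma^{O(1)}$.*

*(ii) REG is $\forall\mathbb R$-complete over the powers of any fixed simple algebra of rank at least two, and over the algebras $\mathbb S^r$ with $r$ part of the input. Hardness holds even for instances in which $H$ is a global homeomorphism.*

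*(iii) Over orthants, REG is coNP-complete. Under ETH, it has no $2^{o(k)}\sigma^{O(1)}$ algorithm there.*

*(iv) Under ETH, REG over the algebras $\mathbb S^r$ has no $f(k)\sigma^{o(k)}$ algorithm for any computable $f$.*

*All the lower bounds hold for instances in which $W^0$ and $W^{\mathcal I}$ are nonsingular.*

**Proof.** (i) The equations defining $Z$ are rational. By Propositions 2.3 and 3.2, strong regularity fails exactly when some nonzero $(u,v,w)\in Z$ satisfies $(u\,\square\,w)^{2\rho+1}=0$. With auxiliary variables for the matrix powers, this is an existential sentence of polynomial length.

For the algorithm, compute a basis of $Z$. If $\dim Z>k$, answer no, by Lemma 3.1. Otherwise the sum of squares of the entries of $(u\,\square\,w)^{2\rho+1}$ is a form of degree $8\rho+4$ in at most $k$ coordinates on $Z$. Expand it, and use [17] to decide whether it has a zero on the unit sphere. Both steps take the stated time.

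Each reduction below uses Lemma 3.3 with $z=0$ and $m=0$. That construction is rational and takes polynomial time. The origin fails to be strongly regular exactly when $(Xt,St)$ is nilpotent for some $t\ne0$. We assemble $X$ and $S$ from blocks, and the pair is nilpotent exactly when every block is. Both maps will be injective, so $W^0$ and $W^{\mathcal I}$ are nonsingular by Lemma 3.1.

(ii) For linear forms $\ell_0,\ell_1,\ell_2$ in $t$, let $\Gamma(\ell_0,\ell_1,\ell_2)$ be the block

$$
\left(\begin{pmatrix}\ell_0+\ell_1&\ell_2\\ \ell_2&\ell_0-\ell_1\end{pmatrix},\ \begin{pmatrix}\ell_2&-\ell_1\\ -\ell_1&-\ell_2\end{pmatrix}\right).
$$

The product of these matrices has trace zero. So the block is nilpotent exactly when one of the determinants vanishes, that is, when

$$
\ell_1^2+\ell_2^2=\ell_0^2\quad\text{or}\quad\ell_1=\ell_2=0. \tag{8}
$$

Given an ETR-INV instance, let $t$ consist of a coordinate $\tau$ and two coordinates $\xi,\hat\xi$ for each variable. Use the following blocks:

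* $\Gamma(3\tau,\,4\xi-5\tau,\,\hat\xi)$ for each variable;
* $\Gamma(0,\,\xi-\tau,\,0)$ for each equation $\xi=1$;
* $\Gamma(0,\,\xi+\xi'-\xi'',\,0)$ for each equation $\xi+\xi'=\xi''$;
* $\Gamma(\xi+\xi',\,\xi-\xi',\,2\tau)$ for each equation $\xi\xi'=1$;
* one block $\Gamma(\tau,\tau,0)$, which is always nilpotent.

Suppose all blocks satisfy (8). If $\tau=0$, the first blocks force $t=0$. Otherwise scale to $\tau=1$. The first block for $\xi$ can be satisfied by some $\hat\xi$ exactly when $\xi\in[\frac12,2]$. The next three types express exactly their equations. Thus the origin is strongly regular if and only if the ETR-INV instance is unsolvable.

The blocks can be placed along the diagonal of a single symmetric matrix. Alternatively, each can be placed in its own copy of a fixed simple algebra of rank at least two. For this, identify $\mathbb S^2$ with $\operatorname{span}\{q_1,q_2,f\}$, where $f\in J_{12}$ and $f^2=q_1+q_2$. These elements can be chosen rational. By Proposition 2.3(ii), nilpotency can be tested in the rank-two algebra $J(q_1+q_2,1)$. There, by (R), an orthogonal pair is nilpotent exactly when one member is singular. So (8) remains valid.

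The forms $\ell_1,\ell_2$ of all blocks vanish together only at $t=0$. The second matrix of each block has square $(\ell_1^2+\ell_2^2)I$. Therefore

$$
\langle(Xt)^2,(St)^2\rangle>0\qquad\text{for }t\ne0. \tag{9}
$$

In particular, $X$ and $S$ are injective.

It remains to show that $H$ is a homeomorphism. Suppose two points have the same image $\eta$. Subtracting $\eta_3$ gives complementary pairs $(x_1,s_1),(x_2,s_2)$ in $K\times K$. Their differences $u=x_1-x_2$ and $w=s_1-s_2$ satisfy $w=Mu$, so

$$
0\le\langle u,Mu\rangle=-\langle x_1,s_2\rangle-\langle x_2,s_1\rangle\le0.
$$

Hence $(u,w)=(Xt,St)$ for some $t$, and $x_1+x_2$ is orthogonal to $s_1+s_2$. If $d$ is the support idempotent of $x_1+x_2$, then $u\in J(d,1)$ and $w\in J(d,0)$. This gives $\langle u^2,w^2\rangle=0$, and so $t=0$ by (9). Thus $H$ is injective, and it is open by invariance of domain. Since $H$ is positively homogeneous, it is also surjective.

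(iii) Over an orthant, row projectors are diagonal 0-1 matrices. One with singular $W(E)$ is a short certificate of failure, so REG is in coNP.

For linear forms $\ell,\ell'$, the block $((\ell,\ell'),(\ell',-\ell))$ in $\mathbb R^2$ is an orthogonal pair. It is nilpotent exactly when $\ell\ell'=0$. Given a 3-SAT formula, introduce $\tau$, one coordinate for each variable, and two slack coordinates for each clause. Impose $\xi(\xi-\tau)=0$ on every coordinate $\xi$ other than $\tau$. These blocks make $X$ and $S$ injective, and they force $t=0$ if $\tau=0$.

Represent the literals by $\xi$ and $\tau-\xi$. For each clause impose $\ell\cdot\ell=0$, where $\ell$ is the sum of its three literals and two slacks, minus $3\tau$. A nonzero solution exists exactly when the formula is satisfiable. The skew rank is at most linear in the number of variables plus clauses, which gives both lower bounds.

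(iv) Given linear forms $\ell_1,\dots,\ell_g$ with $g\ge2$, let $D:=\operatorname{Diag}(\ell_1,\dots,\ell_g)$, and let $C$ be the permutation matrix of a $g$-cycle. Use the block

$$
\left(\begin{pmatrix}0&D\\ D&0\end{pmatrix},\ \begin{pmatrix}0&DC^T\\ CD&0\end{pmatrix}\right).
$$

The product of these matrices is $\operatorname{Diag}(DCD,D^2C^T)$. It has trace zero, and its $g$-th power is $(\ell_1\cdots\ell_g)^2I$. So the block is nilpotent exactly when $\ell_1\cdots\ell_g=0$.

Take a loopless graph on $\{1,\dots,\mu\}$ with at least one edge. On $t=(\tau,\xi_1,\dots,\xi_\kappa)$, impose

$$
\prod_{a=1}^{\mu}(\xi_i-a\tau)=0\quad(1\le i\le\kappa),\qquad
\prod_{(a,a')}\big(\xi_i+\mu\xi_j-(a+\mu a')\tau\big)=0\quad(i<j),
$$

where $(a,a')$ runs over the ordered pairs of adjacent vertices. The first blocks make $X$ and $S$ injective. They also force a nonzero solution, after scaling, to have $\tau=1$ and all $\xi_i\in\{1,\dots,\mu\}$. The map $(a,a')\mapsto a+\mu a'$ is injective on pairs of vertices. So the remaining equations say that $\xi_1,\dots,\xi_\kappa$ form a clique. The instance has size polynomial in $\kappa\mu$ and skew rank at most $2\kappa+2$. The claim follows from [20]. ∎
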